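# Risk-Aversion in Infinite-Armed Bandits with an Unknown Risk Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse bandit algorithms are told how their user trades variance against return, although the user may not know this. We ask whether an algorithm can do without the risk tolerance. Against the best arm it cannot, but for quantile regret with infinitely many arms there is a sharp threshold. One algorithm can match the top $\rho$ fraction of arms in expectation, for all risk tolerances at once, if and only if $\rho>1/2$. For $\rho=1/2+\delta\le 2/3$, the minimax regret is $\min\{1,(\delta T)^{-1/3}+(\delta^2T)^{-1/2}\}$ up to logarithmic factors. We propose an algorithm, LazyMedian, which attains this rate. We also characterise the attainable targets when $\rho$ varies with the tolerance. Finally, we show that the smallest menu of algorithms offering every user the top $\rho$ fraction has exactly $\lfloor 1/\rho\rfloor$ members.

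## 1 Introduction

Attitudes to risk differ from one decision-maker to the next. A fund delivers a single stream of returns to many investors, and its manager cannot tune that stream to each of them.

The mean-variance bandit of Sani et al. (1) describes this attitude by a risk tolerance $\gamma$. An algorithm is scored by the empirical variance of its rewards minus $\gamma$ times their empirical mean. With finitely many arms, the worst-case regret is of order $T^{-1/3}$ (1), (2). Gokhale et al. (3) combined this score with the quantile regret of Roy Chaudhuri and Kalyanakrishnan (4) to handle infinitely many arms. Their algorithm ExpExpSS has regret $O(T^{-\alpha})$ for any chosen $\alpha<1/3$. Each of these mean-variance algorithms takes $\gamma$ as an input.

When the benchmark is the best arm, this input is clearly needed, since the best arm changes with $\gamma$. A quantile benchmark accepts many arms for each $\gamma$, so a common solution may exist. Two obstacles remain. There may be no arm that is acceptable for all $\gamma$, and alternating between arms with different means adds variance.

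In this paper, we determine which quantiles can be matched without knowing $\gamma$, and how fast. After stating the problem, we propose two algorithms, both of which end by drawing one arm from a lottery over two. The first explores for a fixed time. The second draws the randomness of its lottery early and stops exploring once the outcome is settled. We then state our guarantees and lower bounds and compare them with earlier work. All proofs are in the appendices.

## 2 Notation

A *reservoir* $\mathcal P$ is a probability distribution over reward distributions on $[0,1]$. Arms $1,2,\dots$ are drawn independently from $\mathcal P$. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$, and its mean-variance at tolerance $\gamma\ge0$ is

$$MV_i^\gamma=\sigma_i^2-\gamma\mu_i. \tag{2.1}$$

Smaller values are better. For $\rho\in(0,1]$, the *margin* of the top $\rho$ fraction is

$$q_\gamma(\rho)=\inf\{q:\mathcal P(MV^\gamma\le q)\ge\rho\}. \tag{2.2}$$

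An arm is *good* for $(\gamma,\rho)$ if $MV^\gamma_i\le q_\gamma(\rho)$. Good arms have mass at least $\rho$.

An algorithm $A$ knows the horizon $T\ge3$, may randomise, and observes only its rewards. At time $t$ it pulls arm $I_t$ and receives $Z_t$. We write

$$\hat\mu_T=\frac1T\sum_{t=1}^TZ_t,\qquad \hat\sigma_T^2=\frac1T\sum_{t=1}^T(Z_t-\hat\mu_T)^2,\qquad \Lambda=\ln T. \tag{2.3}$$

## 3 Problem Statement

We use the quantile mean-variance regret of (3), with the tolerance made explicit:

$$R_{\gamma,\rho,T}(A)=\hat\sigma_T^2-\gamma\hat\mu_T-q_\gamma(\rho). \tag{3.1}$$

This quantity can be negative, and it does not increase with $\rho$.

A *profile* assigns a target $\rho(\gamma)\in(0,1]$ to each $\gamma\ge0$. We call it *attainable* if a single algorithm $A$, which knows the profile but is not given $\gamma$, satisfies

$$\limsup_{T\to\infty}E[R_{\gamma,\rho(\gamma),T}(A)]\le0\quad\text{for every reservoir and every }\gamma\ge0. \tag{3.2}$$

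We also consider a *menu* of $m$ algorithms, none of which is given $\gamma$. They are run separately, and each user is scored on the one that suits them best in expectation. The minimax regret of menus of size $m$ is

$$V_m(\rho,T)=\inf_{A_1,\dots,A_m}\ \sup_{\mathcal P}\ \sup_{\gamma\ge0}\ \min_{j\le m}\ \frac{E[R_{\gamma,\rho,T}(A_j)]}{1+\gamma}. \tag{3.3}$$

Dividing by $1+\gamma$ puts all tolerances on the same scale. We seek the attainable profiles and the size of $V_m$.

## 4 Proposed Algorithms

This section describes the two algorithms and the parts they share.

### 4.1 Frontier and Lottery

We represent arm $i$ by the point $p_i=(x_i,y_i)=(\sigma_i^2+\mu_i,\ \sigma_i^2-\mu_i)$ and use the norm $\|(x,y)\|=|x|+|y|$. Then

$$MV_i^\gamma=\frac{1+\gamma}{2}\,(y_i+s_\gamma x_i),\qquad s_\gamma=\frac{1-\gamma}{1+\gamma}\in(-1,1], \tag{4.1}$$

$$\|p_i-p_j\|=2\max\{|\mu_i-\mu_j|,\ |\sigma_i^2-\sigma_j^2|\}\le2. \tag{4.2}$$

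**Measuring.** To measure an arm at precision $\eta\le1$, we pull it $N(\eta)=\lceil36\Lambda/\eta^2\rceil$ fresh times. We then estimate its point from the empirical mean and variance of those pulls.

**Frontier.** Suppose some *candidate* arms have estimates $\hat p_c$. The set

$$\operatorname{conv}\{\hat p_c\}+\{(x,y):y\ge|x|\}$$

is the epigraph of a convex, piecewise linear, 1-Lipschitz function $f$, which we call the *frontier*. Write $F(x)=(x,f(x))$, and let $e_1<\dots<e_k$ be the breakpoints of $f$. Each $F(e_j)$ is the estimate of a candidate. The slope of $f$ is $-1$ to the left of $e_1$ and $+1$ to the right of $e_k$.

**Lottery.** Draw one independent uniform $U\in(0,1)$, and place a *cut* at $e_j+U(e_{j+1}-e_j)$ for each $j<k$. Put $e(x)=e_j$ if exactly $j-1$ cuts lie strictly below $x$. Let $\operatorname{arm}(x)$ be a candidate with estimate $F(e(x))$, with ties broken by index.

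The lottery lets us realise the frontier point $F(x)$, or a better one, in expectation. Since it is drawn only once, it does not add the variance that alternating between two arms would.

### 4.2 FrontierSS

For any tolerance, convexity implies that the frontier points meeting the margin form an interval. Moving a good arm vertically down to the frontier keeps it good. This interval therefore contains the $x$-coordinates of about a $\rho$ fraction of the arms, or more. If $\rho>1/2$, it contains their median, whatever the tolerance.

FrontierSS applies this idea to a subsample. It takes a level $u\in(0,1)$, with $u=1/2$ giving the median, and a slack $\delta\in(0,1)$.

**Algorithm 1: FrontierSS**

```
n ← ⌈8Λ/δ²⌉;  ε ← 7(Λ²/(δ²T))^(1/3)
if ε > 1 then pull arm 1 until time T and stop
measure arms 1,…,n at precision ε
build the frontier with all n arms as candidates, and draw the cuts
X ← the ⌈un⌉-th smallest estimated x-coordinate
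pull arm(X) until time T
```

### 4.3 LazyMedian

The weakness of FrontierSS is that it measures about $\delta^{-2}$ arms at full precision, and each such pull can cost a constant. LazyMedian makes three changes.

1. It builds the frontier from only about $\delta^{-1}$ candidates. The arms then *vote* on the location of the median.
2. It stops measuring an arm that is visibly above the frontier, even if its side of the median is still unknown. The frontier point under its estimate is better than that arm for every $\gamma$, so its inaccurate vote does no harm.
3. It draws the cuts before locating the median, and stops once the remaining uncertainty cannot change the selected arm.

The algorithm can also favour one nominal tolerance $\gamma_0$. Its inputs are a target $\rho_0$ for $\gamma_0$ and a target $\rho_1$ for all tolerances, where

$$\rho_0\le\rho_1\le1,\qquad \rho_0+\rho_1=1+2\delta,\qquad\delta>0. \tag{4.3}$$

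It favours $\gamma_0$ by adding phantom votes. If $\rho_0=\rho_1$ there are none, and $\gamma_0$ plays no role. Put

$$\phi=\Big(\frac{\Lambda^2}{\delta T}\Big)^{1/3}+\Big(\frac{\Lambda^2}{\delta^2T}\Big)^{1/2}. \tag{4.4}$$

The median of $\ell$ numbers means the $\lceil \ell/2\rceil$-th smallest.

**Algorithm 2: LazyMedian**

```
n ← ⌈8Λ/δ²⌉;  K ← ⌈12Λ/δ⌉;  M ← ⌈(ρ₁ − ρ₀)n⌉
J ← the integer with 40φ ≤ 2^(−J) < 80φ;  ε ← 2^(−J)
if J < 0 then pull arm 1 until time T and stop
candidates ← K independent uniform draws from {1,…,n}
measure each candidate at precision ε
build the frontier f, and draw the cuts
x* ← a minimiser of f(x) + s_{γ₀}·x
S ← {1,…,n}
for r = 0,…,J do
    η ← 2^(−r)
    for i in S: (z_i, ŷ_i) ← measurement of arm i at precision η
    X_r ← median of z_1,…,z_n and M copies of x*
    if r = J or no cut lies in [X_r − 3η, X_r + 3η] then
        pull arm(X_r) until time T and stop
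    remove from S every i with ŷ_i > f(z_i) + η             (high arms)
    remove from S every remaining i with |z_i − X_r| > 4η   (far arms)
end
```

An arm removed from $S$ keeps its last vote $z_i$.

## 5 Theoretical Analysis

We first characterise what is possible without the risk tolerance.

**Theorem 1** *A profile is attainable if and only if*

$$\rho(\gamma)+\rho(\gamma')>1\quad\text{for all }\gamma\ne\gamma'. \tag{5.1}$$

*In particular, a constant target $\rho$ is attainable if and only if $\rho>1/2$.*

The next two theorems give the rate.

**Theorem 2** *There is an absolute constant $C$ such that, under (4.3), LazyMedian satisfies the following for every reservoir and every $T\ge3$:*

$$E[R_{\gamma_0,\rho_0,T}]\le C(1+\gamma_0)\phi,\qquad E[R_{\gamma,\rho_1,T}]\le C(1+\gamma)\phi\quad\text{for all }\gamma\ge0. \tag{5.2}$$

**Theorem 3** *There are absolute constants $c,T_0>0$ with the following property. Let $\rho=1/2+\delta$ with $0<\delta\le1/6$, and let $T\ge T_0$. For every algorithm there are a reservoir and a tolerance $\gamma\in\{0,1,2\}$ with*

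$$E[R_{\gamma,\rho,T}]\ge c\min\big\{1,\ (\delta T)^{-1/3}+(\delta^2T)^{-1/2}\big\}. \tag{5.3}$$

To offer every user a better quantile, we need a menu.

**Theorem 4** *Let $m\ge1$ and $0<\rho<1$.*

*(a) If $\rho\le1/(m+1)$, then $\liminf_{T\to\infty}V_m(\rho,T)>0$.*

*(b) If $\rho=1/(m+1)+\delta$ with $\delta>0$, then for all sufficiently large $T$,*

$$c_{m,\rho}\,T^{-1/3}\le V_m(\rho,T)\le C\Big(\frac{\Lambda^2}{\delta^2T}\Big)^{1/3}, \tag{5.4}$$

*where $c_{m,\rho}>0$ and $C$ is absolute. The upper bound is achieved by FrontierSS at the levels $u=j/(m+1)$, $j=1,\dots,m$.*

*Hence the smallest $m$ for which $V_m(\rho,T)\to0$ is $\lfloor1/\rho\rfloor$.*

Finally, the expectation in (3.2) is essential.

**Theorem 5** *Let the arms be Bernoulli with means uniform on $[0,1/4]$. For every $\rho<1$ and every algorithm, with probability at least $1-\exp(-T/8)$,*

$$\max_{0\le\gamma\le1}R_{\gamma,\rho,T}\ge(1-\rho)^2/64. \tag{5.5}$$

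Theorem 2 is proved in Appendix B, Theorems 1 and 3 in Appendix C, Theorem 4 in Appendix D, and Theorem 5 in Appendix E.

## 6 Results

This section compares the guarantees with their baselines. The comparisons are theoretical, and we report no simulations.

### 6.1 Comparison with ExpExpSS

ExpExpSS has regret $O(T^{-\alpha})$, with $\alpha<1/3$, for one given tolerance and target. For fixed targets, LazyMedian improves this to $O(T^{-1/3}\log^{2/3}T)$ and also protects every other tolerance.

For example, it can match the top 5% at the nominal tolerance while matching the top 96% at all others. By Theorem 1, 96% cannot be replaced by 95%. An algorithm that converges to the best arm for $\gamma_0$ gives no such protection, since that arm can be the worst one for another tolerance.

The lower bound in (5.4) is proved using only $\gamma=0$, so it also applies to algorithms that know the tolerance. For a fixed target $\rho\in(1/2,1)$, not knowing $\gamma$ therefore costs at most a logarithmic factor.

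### 6.2 Insufficient Horizon

For $0<\delta\le1/6$, Theorems 2 and 3 give

$$V_1(\tfrac12+\delta,T)=\tilde\Theta\Big(\min\big\{1,\ (\delta T)^{-1/3}+(\delta^2T)^{-1/2}\big\}\Big), \tag{6.1}$$

where the two bounds differ by a factor $O(\log T)$.

The term $(\delta T)^{-1/3}$ is the cost of finding rare efficient arms, and it dominates when $\delta\ge T^{-1/4}$. The term $(\delta^2T)^{-1/2}$ is the cost of locating the median. Up to logarithms, a small regret $\epsilon$ requires a horizon of $\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-2}$, whereas the guarantee for FrontierSS requires $\delta^{-2}\epsilon^{-3}$.

## 7 Related Works

We briefly discuss the closest work and the ideas we borrow.

### 7.1 Risk-Aversion

Sani et al. (1) introduced ExpExp and the decomposition of regret into gaps and variation between arm means. Our Lemma 1 is a version of that decomposition. Vakili and Zhao (2) proved the $T^{-1/3}$ lower bound for finitely many arms. Gokhale et al. (3) introduced the objective (3.1) and viewed the margin as a hyperplane in the space of means and variances. We study what happens as that hyperplane rotates.

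### 7.2 Infinite-Armed

Roy Chaudhuri and Kalyanakrishnan (4) minimise quantile regret for the mean reward. Wang et al. (5) estimate the median of a reservoir by successively discarding arms far from the empirical median, and our removal of far arms is the same device. They assume a regular density and count pulls. We allow arbitrary reservoirs, and the cost of a pull depends on the arm that is eventually selected.

### 7.3 Unknown Preferences

Auer et al. (6) identify the Pareto set of a finite bandit, and Nonaga et al. (7) do so for mean and risk. Xue et al. (8) seek a few arms that cover many objectives. These are identification problems, in which the collected rewards are not scored. The rank-regret representatives of Asudeh et al. (9) are subsets of a known database that contain a highly ranked item for every linear score. They resemble our menus, but involve neither learning nor lotteries.

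Once the arms are projected onto the frontier, the choice of the median is Black's median voter argument (10), and phantom votes are due to Moulin (11). Sampling candidates to hit every large range is the $\epsilon$-net argument of Haussler and Welzl (12). Drawing a uniform variable first, and refining bounds only until a comparison is settled, is a standard device in exact simulation (13). To our knowledge, the question in Section 3 and the rate (6.1) are new.

## 8 Conclusion

A quantile benchmark allows a risk-averse learner to work without the risk tolerance. One algorithm suffices exactly when $\rho>1/2$, and $\lfloor1/\rho\rfloor$ algorithms are necessary and sufficient in general. These guarantees hold in expectation and use a known horizon.

Two gaps remain. We have not removed the logarithmic factor in (6.1). For menus with $m\ge2$, we have determined the threshold and the exponent of $T$, but not the optimal dependence on $\delta$.

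## References

[1] Sani, A., A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. *NIPS*, 2012. arXiv:1301.1936.

[2] Vakili, S., Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure, 2016. arXiv:1604.05257.

[3] Gokhale, K., S. Mittal, H. Agarwal. Risk-aversion in infinite-armed bandits. CS 748 final report, IIT Bombay.

[4] Roy Chaudhuri, A., S. Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. *UAI*, 2018.

[5] Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*, 2022. arXiv:2211.01743.

[6] Auer, P., C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.

[7] Nonaga, S., K. Tabata, Y. Mizuno, T. Komatsuzaki. Risk-averse best arm set identification with fixed budget and fixed confidence, 2025. arXiv:2506.22253.

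[8] Xue, B., Y. Liu, H. Jing, et al. Few-for-many best-arm identification in multi-objective bandits, 2026. arXiv:2610.16840.

[9] Asudeh, A., A. Nazi, N. Zhang, G. Das, H. V. Jagadish. RRR: Rank-regret representative. *SIGMOD*, 2019. arXiv:1802.10303.

[10] Black, D. On the rationale of group decision-making. *Journal of Political Economy*, 1948.

[11] Moulin, H. On strategy-proofness and single peakedness. *Public Choice*, 1980.

[12] Haussler, D., E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[13] Devroye, L. *Non-Uniform Random Variate Generation*. Springer, 1986.

## A Preliminary Lemmas

Fix $\gamma$ and $\rho$, and write $s=s_\gamma$. Let $\bar\mu=\frac1T\sum_t\mu_{I_t}$, and define

$$W=\frac1T\sum_t(\mu_{I_t}-\bar\mu)^2,\qquad \tilde R=\frac1T\sum_tMV^\gamma_{I_t}+W-q_\gamma(\rho).$$

We always have $\tilde R\le1+\gamma$.

**Lemma 1** *The following hold for every algorithm.*

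*(a) If all arm means lie within $h$ of a constant, then $|E[R_{\gamma,\rho,T}]-E[\tilde R]|\le h/\sqrt T+1/(4T)$. In particular, this difference is always at most $T^{-1/2}$.*

*(b) On every run and for every arm $c$,*

$$\tilde R\le MV_c^\gamma-q_\gamma(\rho)+\frac{1+\gamma}T\sum_t\|p_{I_t}-p_c\|.$$

*(c) If a group of arms receives a fraction $w$ of the pulls, and its means differ by at least $g$ from those of all other arms, then $W\ge g^2w(1-w)$.*

*Proof.* (a) Let $\mu^\circ$ be the constant. Put $\xi_t=Z_t-\mu_{I_t}$, with average $\bar\xi$. Given the arm distributions, the $\xi_t$ are martingale differences with conditional variance $\sigma^2_{I_t}\le1/4$. Thus $E[\hat\mu_T]=E[\bar\mu]$ and $E[\bar\xi^2]\le1/(4T)$. Expanding the square gives

$$\hat\sigma_T^2=W+\frac1T\sum_t\xi_t^2+\frac2T\sum_t\xi_t(\mu_{I_t}-\mu^\circ)-2\bar\xi(\bar\mu-\mu^\circ)-\bar\xi^2.$$

The second term has the same mean as $\frac1T\sum_t\sigma^2_{I_t}$. The third has mean zero, and the fourth has expected absolute value at most $h/\sqrt T$. One can always take $h=1/2$.

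(b) We have $W\le\frac1T\sum_t(\mu_{I_t}-\mu_c)^2$. By (4.2), $(\mu_i-\mu_c)^2\le\|p_i-p_c\|/2$. By (4.1), $MV_i^\gamma-MV_c^\gamma\le(1+\gamma)\|p_i-p_c\|/2$.

(c) This follows from $W=\frac1{2T^2}\sum_{t,t'}(\mu_{I_t}-\mu_{I_{t'}})^2$. ∎

Below, $E_U$ denotes expectation over $U$ alone.

**Lemma 2** *Fix a frontier, a real number $x$ and a width $w>0$. Then*

$$E_U[f(e(x))+s\,e(x)]\le f(x)+sx, \tag{A.1}$$

$$E_U\big[\,|e(x)-x|\cdot\mathbf 1\{\text{some cut lies in }[x-w,x+w]\}\big]\le2w. \tag{A.2}$$

*Proof.* If $x\le e_1$ or $x\ge e_k$, then $e(x)$ is the nearest breakpoint. The outer slopes $-1$ and $+1$ give (A.1). All cuts lie in $[e_1,e_k]$, so the indicator forces $|e(x)-x|\le w$, which gives (A.2).

Otherwise $x$ lies in some $[e_j,e_{j+1}]$, of length $\ell$. Then $e(x)=e_{j+1}$ with probability $(x-e_j)/\ell$, and $e(x)=e_j$ otherwise. As $f$ is linear on this interval, (A.1) holds with equality. If $x$ is within $w$ of an endpoint, then

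$$E_U|e(x)-x|=2(x-e_j)(e_{j+1}-x)/\ell\le2w.$$

If it is not, only the cut in this interval can be within $w$ of $x$. That has probability at most $2w/\ell$, and $|e(x)-x|\le\ell$. ∎

Put $q=2q_\gamma(\rho)/(1+\gamma)$, so that arm $i$ is good exactly when $y_i+sx_i\le q$. Given a frontier, define

$$G=\{x:f(x)+sx\le q+\varepsilon\}.$$

By convexity, $G$ is an interval, possibly empty or unbounded.

**Lemma 3** *Suppose $\|\hat p_c-p_c\|\le\varepsilon$ for every candidate $c$.*

*(a) Every candidate satisfies $y_c\ge f(x_c)-\varepsilon$. Hence $x_c\in G$ for every good candidate.*

*(b) If $x$ is within $\varepsilon$ of a point of $G$, then $E_U[MV^\gamma_{\operatorname{arm}(x)}]\le q_\gamma(\rho)+2(1+\gamma)\varepsilon$.*

*Proof.* (a) The function $(x,y)\mapsto y-f(x)$ is 1-Lipschitz for our norm and is nonnegative at $\hat p_c$.

(b) The function $f(x)+sx$ is 2-Lipschitz, so its value at $x$ is at most $q+3\varepsilon$. The point of $\operatorname{arm}(x)$ is within $\varepsilon$ of $F(e(x))$. By (A.1), the expected value of $y_c+sx_c$ at $c=\operatorname{arm}(x)$ is at most $q+4\varepsilon$. Now apply (4.1). ∎

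**Accuracy of measurements.** Consider a measurement at precision $\eta$. By Hoeffding's inequality, its first two empirical moments are both within $\eta/6$ of their true values, except with probability at most $4T^{-2}$. The variance is then within $\eta/2$ of its true value, so the estimated point is within $\eta$ of the true point. We call such a measurement *accurate*. This bound holds conditionally on the past, since the pulls are fresh.

## B Proof of Theorem 2

Fix $(\gamma,\rho)$ to be either $(\gamma_0,\rho_0)$ or any pair $(\gamma,\rho_1)$. Condition (4.3) gives $\delta\le1/2$ and $\rho\ge2\delta$. If $J<0$, then $\phi>1/40$ and the claim is trivial. So assume $J\ge0$, and write $\eta_r=2^{-r}$.

### B.1 The full run

Draw every arm's reward sequence in advance. The *full run* is the execution that ignores the stopping test until round $J$. Its measurements and medians do not depend on $U$. The real run agrees with it until the real run commits to an arm.

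We have $n\le9\Lambda/\delta^2$, $K\le13\Lambda/\delta$, $N(\eta)\le37\Lambda/\eta^2$ and $\sum_{r\le J}N(\eta_r)\le50\Lambda/\varepsilon^2$. The number of pulls used by the measurements of the full run is therefore at most

$$\frac{481\Lambda^2}{\delta\varepsilon^2}+\frac{450\Lambda^2}{\delta^2\varepsilon^2}\le\frac{700\,T\phi^2}{\varepsilon^2}<T.$$

In particular, $n\le T$. Let $\mathcal E$ be the event that the following three statements hold.

- **(E1)** Every measurement of the full run is accurate.
- **(E2)** At least $(\rho-\delta/4)n$ of the arms $1,\dots,n$ are good.
- **(E3)** Every subset of $\{1,\dots,n\}$ that has size at least $\delta n/4$ and is of one of the following forms contains a candidate:
  - the good arms with $x_i$ in a given half-line;
  - the arms with $y_i+x_i<\alpha$ and $y_i-x_i<\beta$, for given reals $\alpha,\beta$.

Statement (E1) fails with probability at most $4/T$. By Hoeffding's inequality, (E2) fails with probability at most $\exp(-n\delta^2/8)\le1/T$. Given the arms, (E3) involves at most $2n+(n+1)^2\le6T^2$ subsets. The candidates miss each one with probability at most $(1-\delta/4)^K\le T^{-3}$. Hence

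$$P(\mathcal E^c)\le11/T. \tag{B.1}$$

From now on we condition on the arms and on a full run in $\mathcal E$. Only $U$ remains random, and it is still uniform.

Put $X=X_J$. Between rounds $r$ and $r+1$, each vote moves by at most $\eta_r+\eta_{r+1}=\frac32\eta_r$, and so does the median. Summing over rounds gives

$$|X-X_r|\le3\eta_r. \tag{B.2}$$

By (B.2) and the stopping test, the real run commits to $c^*=\operatorname{arm}(X)$ in whichever round it stops. Moreover,

$$\text{round }r+1\text{ is executed only if some cut is within }6\eta_r\text{ of }X. \tag{B.3}$$

### B.2 Quality of the final arm

We define *corrected votes* as follows. High arms and phantom votes keep their final values. Every other arm $i$ votes for its true coordinate $x_i$. Let $X'$ be the median of the corrected votes.

We claim that $|X-X'|\le\varepsilon$. If arm $i$ was removed as far in round $r$, then (B.2) gives $|z_i-X|>\eta_r\ge|z_i-x_i|$. So $z_i$ and $x_i$ lie strictly on the same side of $X$, and correcting these votes leaves the median unchanged. The remaining corrections concern arms measured in round $J$, and each moves a vote by at most $\varepsilon$. This proves the claim.

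Next we count the corrected votes in $G$. By (E2) there are at least $\delta n/4$ good arms, so by (E3) there is a good candidate. By Lemma 3(a), $G$ is nonempty, and no good arm with $x_i$ to the left of $G$ is a candidate. By (E3), there are fewer than $\delta n/4$ such arms. The same holds to the right of $G$.

If a good arm $i$ was removed as high in round $r$, then

$$f(z_i)+sz_i<\hat y_i+sz_i-\eta_r\le y_i+sx_i\le q,$$

so its vote lies in $G$. Altogether, at least $(\rho-3\delta/4)n$ of the arms have their corrected vote in $G$.

By (4.3), half of the total number of votes satisfies

$$(\rho_1-\delta)n\le\frac{n+M}2<(\rho_1-\delta)n+\frac12.$$

- For a pair $(\gamma,\rho_1)$, the interval $G$ contains more than half of the votes, since $\delta n/4>1/2$.
- For the pair $(\gamma_0,\rho_0)$, the nonempty set $G$ contains the minimiser $x^*$, and hence all phantom votes. At most $(1-\rho_0+3\delta/4)n=(\rho_1-5\delta/4)n$ votes lie outside $G$, which is fewer than half.

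In both cases $X'\in G$. Lemma 3(b) then gives

$$E_U[MV^\gamma_{c^*}]\le q_\gamma(\rho)+2(1+\gamma)\varepsilon. \tag{B.4}$$

### B.3 Cost of exploration

We now bound $D=\sum_t\|p_{I_t}-p_{c^*}\|$ in the real run. Pulls after the commitment contribute nothing, and every other pull contributes at most 2.

Call an arm $i\le n$ *deep* if $y_i+|x_i-X|<f(X)-\varepsilon$. No candidate is deep, because Lemma 3(a) gives $y_c\ge f(X)-|x_c-X|-\varepsilon$. The deep arms form a subset of the second kind in (E3), so there are fewer than $\delta n/4$ of them. The candidate measurements, round 0 and the deep arms therefore contribute at most

$$2KN(\varepsilon)+2nN(1)+\frac{\delta n}2\cdot\frac{50\Lambda}{\varepsilon^2}=O\Big(\frac{\Lambda^2}{\delta\varepsilon^2}+\frac{\Lambda^2}{\delta^2}\Big). \tag{B.5}$$

Now let $i$ be an arm that is measured in round $r+1$ and is not deep.

- It was not far in round $r$, so (B.2) gives $|x_i-X|\le8\eta_r$.
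- It was not high in round $r$, so $y_i\le f(x_i)+2\eta_r\le f(X)+10\eta_r$.
- It is not deep, so $y_i\ge f(X)-9\eta_r$.

Hence $\|p_i-F(X)\|\le18\eta_r$. Also $\|F(X)-p_{c^*}\|\le2|e(X)-X|+\varepsilon$, so

$$\|p_i-p_{c^*}\|\le19\eta_r+2|e(X)-X|.$$

The last term need not be small, but the stopping rule controls its expectation. By (B.3) and (A.2) with $w=6\eta_r$,

$$E_U\big[\|p_i-p_{c^*}\|\cdot\mathbf 1\{\text{round }r+1\text{ is executed}\}\big]\le19\eta_r+24\eta_r=43\eta_r.$$

The expected contribution of all such pulls is at most

$$\sum_{r<J}n\,N(\eta_{r+1})\cdot43\eta_r=O\Big(\frac{\Lambda^2}{\delta^2\varepsilon}\Big). \tag{B.6}$$

Combining Lemma 1(a) and (b) with (B.1) and (B.4)–(B.6), we obtain

$$\frac{E[R_{\gamma,\rho,T}]}{1+\gamma}\le O\Big(\varepsilon+\frac{\Lambda^2}{\delta\varepsilon^2T}+\frac{\Lambda^2}{\delta^2\varepsilon T}+\frac1{\sqrt T}\Big).$$

The two middle terms are at most $\phi^3/\varepsilon^2$ and $\phi^2/\varepsilon$. Since $40\phi\le\varepsilon<80\phi$ and $T^{-1/2}\le\phi$, the right side is $O(\phi)$. ∎

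## C Proofs of Theorems 1 and 3

### C.1 A family of arms

Put $d=1/50$. For $|a|,|b|\le d$, let $\nu[a,b]$ be the distribution on $\{0,\frac12,1\}$ with masses

$$(2v-a,\ \ 1-4v,\ \ 2v+a),\qquad v=\tfrac16+b+a^2.$$

Its mean is $\frac12+a$ and its variance is $\frac16+b$. Thus

$$MV^\gamma(\nu[a,b])=\tfrac16-\tfrac\gamma2+b-\gamma a. \tag{C.1}$$

All three masses are at least $1/4$. Bounding the Kullback–Leibler divergence by $\chi^2$, any two mixtures $Q,Q'$ of these distributions satisfy $KL(Q,Q')\le4\|Q-Q'\|_2^2$. For $0<\Delta\le d$, direct calculation gives

$$KL(\nu[a,0],\nu[a,\Delta]),\ KL(\nu[a,\Delta],\nu[a,0])\le96\Delta^2,\qquad\|\nu[0,0]-\nu[\Delta,\Delta]\|_2^2\le27\Delta^2. \tag{C.2}$$

We will use the chain rule for $KL$ and Pinsker's inequality $TV\le\sqrt{KL/2}$. Histories include the algorithm's internal randomness.

### C.2 Proof of Theorem 1

*Necessity.* Suppose $\gamma<\gamma'$ and $\rho(\gamma)+\rho(\gamma')\le1$. Put $\bar\gamma=(\gamma+\gamma')/2$ and $a=d/(1+\bar\gamma)$. Give mass $\rho(\gamma)$ to $\nu[0,0]$, and the remaining mass, which is at least $\rho(\gamma')$, to $\nu[a,\bar\gamma a]$.

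Let $g=(\gamma'-\gamma)a/2$. At tolerance $\gamma$, the first type sets the margin and the second is worse by $g$. At tolerance $\gamma'$, the roles are reversed. By Lemma 1(a), the two expected regrets sum to at least $g-2T^{-1/2}$, so (3.2) fails.

*Sufficiency.* Assume (5.1). We run LazyMedian with $\delta=T^{-1/4}$, for which $\phi\to0$.

If $\rho(\gamma)>1/2$ for all $\gamma$, take $\rho_0=\rho_1=1/2+\delta$. Each fixed $\gamma$ eventually has $\rho(\gamma)\ge\rho_1$.

Otherwise, choose $\gamma_0$ with $\rho(\gamma_0)\le1/2$, and take $\rho_0=\rho(\gamma_0)$ and $\rho_1=1-\rho_0+2\delta$. By (5.1), each fixed $\gamma\ne\gamma_0$ eventually has $\rho(\gamma)\ge\rho_1$.

In both cases (4.3) holds for large $T$. Theorem 2 and monotonicity in $\rho$ give (3.2). ∎

### C.3 Theorem 3: locating the median

Let $\Delta=\min\{d,\ 1/(30\delta\sqrt T)\}$. Call $\nu[0,0]$ type 0 and $\nu[\Delta,\Delta]$ type 1. For $k\in\{0,1\}$, let $\mathcal P_k$ give mass $\frac12+\delta$ to type $k$ and the rest to the other type.

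We evaluate $\mathcal P_0$ at $\gamma=0$ and $\mathcal P_1$ at $\gamma=2$. In each case the majority type sets the margin, and the minority type is worse by $\Delta$.

Fix a history before time $t$, which determines $I_t$. Let $\pi_k$ be the posterior probability under $\mathcal P_k$ that $I_t$ has type 1. Let $L$ be the likelihood ratio of type 1 to type 0 for that arm's past rewards, and put $\kappa=(1+2\delta)/(1-2\delta)$. The types are independent, so $\pi_1=\kappa L/(1+\kappa L)$ and $\pi_0=L/(\kappa+L)$. Therefore

$$0\le\pi_1-\pi_0=\frac{L(\kappa^2-1)}{(1+\kappa L)(\kappa+L)}\le\frac{\kappa-1}{\kappa+1}=2\delta. \tag{C.3}$$

By (C.2), the two conditional laws of $Z_t$ have divergence at most $4(2\delta)^2\cdot27\Delta^2=432\delta^2\Delta^2$. The laws of the whole history thus have divergence at most $432T\delta^2\Delta^2<1/2$, and total variation distance at most $1/2$.

By (C.3), $\pi_0+(1-\pi_1)\ge2/3$ on every history. Integrating against the minimum of the two history laws gives

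$$P_0(I_t\text{ has type }1)+P_1(I_t\text{ has type }0)\ge1/3.$$

Average this over $t$ and apply Lemma 1(a) with $h=\Delta$. One of the two expected regrets is then at least

$$\frac\Delta6-\frac\Delta{\sqrt T}-\frac1{4T}\ge\frac\Delta{12}. \tag{C.4}$$

The last step holds for $T$ above an absolute constant, since $\Delta\ge\min\{d,1/(5\sqrt T)\}$.

### C.4 Theorem 3: finding rare efficient arms

If $\delta T<1$, then (C.4) is a positive constant and we are done. Otherwise put

$$\psi=(\delta T)^{-1/3}\le1,\qquad\Delta=\psi/500,\qquad\tau=\lceil\psi T\rceil\le\min\{T,2\psi T\}.$$

Consider the following reference reservoir.

| Class | Mass | Distribution |
|---|---|---|
| low | $\frac12-\delta$ | $\nu[-d,0]$ |
| mid | $\rho/2$ | $\nu[0,\Delta]$ |
| top | $\rho/2$ | $\nu[d,\Delta]$ |

Mark each arm independently with probability $4\delta/\rho$, which is at most $\min\{1,8\delta\}$. In $\mathcal P_{\rm mid}$, the marked arms of class mid have distribution $\nu[0,0]$ instead. In $\mathcal P_{\rm top}$, the marked arms of class top have distribution $\nu[d,0]$ instead.

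In both reservoirs, the arms of variance $1/6$ have mass $\rho$, and so do the classes mid and top together. By (C.1),

$$q_0(\rho)=\tfrac16,\qquad q_1(\rho)\le-\tfrac13+\Delta.$$

Let $\bar R$ be the largest value of $E[\tilde R]$ over these two reservoirs and $\gamma\in\{0,1\}$. Let $w_{\rm low},w_{\rm mid},w_{\rm top}$ be the fractions of all pulls given to the classes. Tolerance 0 gives

$$E_{\rm mid}[\Delta w_{\rm top}+W]\le\bar R,\qquad E_{\rm top}[\Delta w_{\rm mid}+W]\le\bar R. \tag{C.5}$$

Tolerance 1 gives $d\,E_{\rm mid}[w_{\rm low}-w_{\rm top}]\le\Delta+\bar R$. Hence

$$E_{\rm mid}[1-w_{\rm mid}]\le\frac{2\bar R}\Delta+\frac{\Delta+\bar R}d. \tag{C.6}$$

Let $B$ be the event that at least half of the first $\tau$ pulls go to class mid. By Lemma 1(c):

- on $B$, either $w_{\rm mid}>1/2$ or $W\ge d^2\psi/4$;
- on $B^c$, either $w_{\rm mid}<1/2$ or $W\ge d^2\psi/4$.

Markov's inequality, (C.5) and (C.6) now give

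$$P_{\rm mid}(B^c)+P_{\rm top}(B)\le\frac{2\Delta}d+\bar R\Big(\frac6\Delta+\frac2d+\frac8{d^2\psi}\Big)\le\frac15+\frac{23100\,\bar R}\psi. \tag{C.7}$$

On the other hand, the first $\tau$ pulls say little about the reservoir. Under the reference reservoir the marks have no effect, so the expected number of these pulls that go to marked arms is at most $8\delta\tau$. Consider the joint law of the classes, the marks and the first $\tau$ steps. By (C.2), the divergence of its reference version from either alternative version is at most

$$8\delta\tau\cdot96\Delta^2\le1536/250000<1/8.$$

Both alternatives are thus within total variation distance $1/4$ of the reference. So the left side of (C.7) is at least $1/2$, and $\bar R\ge10^{-5}\psi$.

By Lemma 1(a), some expected regret is at least $10^{-5}\psi-T^{-1/2}$. Since $\psi\ge T^{-1/3}$, this is at least $10^{-5}\psi/2$ for $T$ above an absolute constant. Taking the larger of this bound and (C.4) proves Theorem 3. ∎

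## D Proof of Theorem 4

### D.1 Part (a)

For $k=0,\dots,m$, put $a_k=kd/m$ and give mass $1/(m+1)$ to the type $\nu[a_k,a_k^2]$. At tolerance $\gamma_k=2a_k$, equation (C.1) shows that type $l$ is worse than type $k$ by $(a_l-a_k)^2$. Since $\rho\le1/(m+1)$, type $k$ sets the margin.

Each algorithm gives an expected fraction above $1/2$ of its pulls to at most one type. With only $m$ algorithms, some type $k$ receives an expected fraction at most $1/2$ from each of them. At tolerance $\gamma_k\le1$, all $m$ algorithms have expected regret at least $d^2/(2m^2)-T^{-1/2}$. ∎

### D.2 Part (b), upper bound

The claim is trivial if $\varepsilon>1$. Otherwise FrontierSS explores for $nN(\varepsilon)\le333\Lambda^2/(\delta^2\varepsilon^2)\le\varepsilon T$ steps.

Fix the reservoir and $\gamma$. Taking quantiles of $x$ among the good arms, choose $\alpha$ and $\beta$ with

$$\mathcal P(\text{good},\,x<\alpha)\le\tfrac\delta4\le\mathcal P(\text{good},\,x\le\alpha),\qquad\mathcal P(\text{good},\,x>\beta)\le\tfrac\delta4\le\mathcal P(\text{good},\,x\ge\beta).$$

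Then $\mathcal P(\alpha\le x\le\beta)\ge\rho-\delta/2$. The interval

$$\big[\mathcal P(x<\alpha)+\tfrac\delta4,\ \ \mathcal P(x\le\beta)-\tfrac\delta4\big]$$

therefore lies in $(0,1)$ and has length at least $1/(m+1)$. It contains $u=j/(m+1)$ for some $j\in\{1,\dots,m\}$. This index is not random, and we analyse FrontierSS at this level.

Except with probability at most $8/T$, all of the following hold.

- All measurements are accurate. This fails with probability at most $4/T$.
- Fewer than $un$ arms have $x_i<\alpha$, and more than $un$ have $x_i\le\beta$. Each part fails with probability at most $\exp(-n\delta^2/8)\le1/T$.
- Some good arm has $x_i\le\alpha$, and some good arm has $x_i\ge\beta$. Each part fails with probability at most $\exp(-n\delta/4)\le1/T$.

On this event, Lemma 3(a) gives $[\alpha,\beta]\subseteq G$. The $\lceil un\rceil$-th smallest true coordinate lies in $[\alpha,\beta]$, and $X$ is within $\varepsilon$ of it. The event and $X$ are determined without using $U$. Lemma 3(b) and Lemma 1 now give

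$$E[R_{\gamma,\rho,T}]\le(1+\gamma)(4\varepsilon+8/T)+T^{-1/2},$$

which is $O((1+\gamma)\varepsilon)$. ∎

### D.3 Part (b), lower bound

Take $\gamma=0$, and put $H=\lceil m/(1-\rho)\rceil$, $\tau=\lceil T^{2/3}\rceil$ and $\Delta=dT^{-1/3}/H$. The reference reservoir has $H$ equally likely classes $\nu[kd/H,0]$, for $k=1,\dots,H$.

For each algorithm $A_j$, some class receives at least $\tau/H$ of the first $\tau$ pulls. So there is a fixed class $k_j$ for which this event, called $B_j$, has probability at least $1/H$ under the reference reservoir.

Now replace $\nu[kd/H,0]$ by $\nu[kd/H,\Delta]$ for every $k\in\{k_1,\dots,k_m\}$. The unchanged classes have mass at least $1-m/H\ge\rho$. The margin therefore remains $1/6$, and $\tilde R\ge0$.

By (C.2), the joint law of the classes and the first $\tau$ steps changes by a divergence of at most $96\tau\Delta^2\le1/(2H^2)$. Hence $B_j$ still has probability at least $1/(2H)$.

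On $B_j$, class $k_j$ receives a fraction $w\ge T^{-1/3}/H$ of all pulls. By Lemma 1(c), treating $w\ge1/2$ and $w<1/2$ separately,

$$\tilde R\ge\Delta w+(d/H)^2w(1-w)\ge\frac{d^2\,T^{-1/3}}{2H^3}.$$

On this one reservoir, every $A_j$ thus has expected regret at least $d^2T^{-1/3}/(4H^4)-T^{-1/2}$. ∎

## E Proof of Theorem 5

Every reward has conditional mean at most $1/4$. By the Azuma–Hoeffding inequality, $\hat\mu_T\le1/2$ with probability at least $1-\exp(-T/8)$. On this event, take $\gamma=1-2\hat\mu_T\in[0,1]$.

The rewards are binary, so $\hat\sigma_T^2=\hat\mu_T(1-\hat\mu_T)$, and the algorithm's score is $\hat\sigma_T^2-\gamma\hat\mu_T=\hat\mu_T^2$. A Bernoulli arm with mean $\mu$ has

$$MV^\gamma=\mu(1-\mu)-\gamma\mu=\hat\mu_T^2-(\mu-\hat\mu_T)^2.$$

At least a $\rho$ fraction of the reservoir satisfies $|\mu-\hat\mu_T|\ge(1-\rho)/8$. Hence $q_\gamma(\rho)\le\hat\mu_T^2-(1-\rho)^2/64$, which proves (5.5). ∎
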